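# A Short Proof of the Bias-Variance Bound for Private Learning with Capped Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner can reduce its noise by capping the number of examples taken from each user, but the capped sample then misrepresents the population. Amin, Kulesza, Muñoz Medina and Vassilvitskii (2019) bounded the excess risk of such a learner by the sum of a bias term, a finite sample term and a privacy term. We give a short, self-contained proof of their theorem, with explicit constants. It rests on one product whose mean is exactly one, which accounts for the random users and their random examples together. The only tools are Markov's inequality, Sauer's lemma and the inequality $\log(1+u)\ge u-u^2$. The proof also closes a gap in the original argument, where an estimate for one fixed hypothesis is used for the whole class.

## 1. Introduction

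Differential privacy (Dwork et al., 2006) requires enough noise to hide any one user. When a few users supply much of the data, that noise can overwhelm the signal. A common remedy is to keep at most $\tau$ examples from each user. Lowering $\tau$ makes users easier to hide, but it also shrinks the sample and shifts weight away from the most active users.

Theorem 1 of Amin et al. (2019) quantifies these effects for empirical risk minimization (ERM). The difficulty in proving it is that the capped sample is not i.i.d.: its size is random, and whether an example survives depends on who supplied the earlier ones. The original proof treats the draw of the users and the draw of the examples separately. It passes through four lemmas and imports the Rademacher generalization bound, Talagrand's contraction lemma, a bound on Rademacher complexity by VC dimension, and Hoeffding's inequality.

In this paper we prove the theorem with one lemma and none of those imports. We write the entire sampling error as a sum $\sum_i\xi_i$ and study the product $\prod_i(1+\lambda\xi_i)$. Each factor is affine, so expectations can be computed exactly. Averaging over the examples erases the cap from the product, and averaging over the users then leaves the number one. Markov's inequality finishes the proof.

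### 1.1. Related Work

The model, the algorithm and the theorem are due to Amin et al. (2019), and theirs is the only earlier proof that we know. Epasto et al. (2020) study a different algorithm, which reweights examples instead of discarding them.

Ghost samples and the counting of patterns go back to Vapnik & Chervonenkis (1971). We use them in the standard way, by moving a supremum inside an expectation and bounding it by a sum. Portier (2026) gives short proofs of this kind for i.i.d. data, using Jensen's inequality and a sub-Gaussian estimate. His treatment of sets that miss the sample also contains an exact mean-one calculation.

Our table of two users with two examples each is an instance of the meta-supersample of Rezazadeh et al. (2020), which extends a construction of Steinke & Zakynthinou (2020). The two loss differences that we read from it appear in Wang et al. (2025). Chen et al. (2021) and Hellström & Durisi (2022) handle two levels of sampling in a single step. These works bound generalization by mutual information, for samples of prescribed size.

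A product of factors $1+\lambda\xi_i$ is the wealth of a gambler. Waudby-Smith & Ramdas (2020) use such products to estimate means, and Jang et al. (2023) use them for PAC-Bayes bounds. Our lower bound on the logarithm of the wealth is the one used by Cesa-Bianchi et al. (2007). What we add is the observation that, on the two-level table, the bet stays exactly fair however the retained examples depend on the users.

## 2. Preliminaries

Examples are pairs $z=(x,y)$, and the loss of a hypothesis $h\in H$ is $L(h,z)=\ell(h(x),y)$. In the main text hypotheses are binary and losses lie in $[0,1]$. Appendix B covers signed losses and real-valued hypotheses. We make the usual assumption that suprema over $H$ are measurable.

**Definition 1.** *A binary class shatters a finite set if it realizes every labeling of that set. Its VC dimension is the largest size of a shattered set.*

We need two elementary facts, both proved in Appendix A. The first is Sauer's lemma (Sauer, 1972): a class of VC dimension at most $d$ realizes at most $(k+1)^d$ labelings of any $k$ points. The second is

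$$\log(1+u)\ge u-u^2\qquad\text{for }u\ge-\tfrac12. \tag{1}$$

## 3. A Simple Example

The method is easiest to see with one hypothesis and no cap. Let $X_1,\dots,X_n\in[0,1]$ be independent losses with mean $\mu$, and let $0<t\le1$. The product

$$W=\prod_{i=1}^n\Big(1+\frac t2(\mu-X_i)\Big)$$

is nonnegative and has mean one. If the average loss is at most $\mu-t$, then (1) gives $\log W\ge nt^2/2-nt^2/4$. By Markov's inequality this has probability at most $e^{-nt^2/4}$.

Our proof is this same calculation. All we need is a product that stays fair under capping and that can be controlled for all hypotheses at once.

## 4. Setting and Main Result

The dataset $\mathcal S$ consists of $n$ independent pairs $(J_i,z_i)$. The user $J_i\in\mathbb N$ is drawn from a distribution $P$, and the example $z_i$ is then drawn from that user's distribution $D^{J_i}$. Let $D$ be the resulting law of $z_i$. Write $\mathcal L(h)$ and $\mathcal L_j(h)$ for the expected losses under $D$ and $D^j$.

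The cap $\tau=\tau_0n$ counts examples, so it is a positive integer. The capped dataset $\mathcal S_\tau$ keeps the first $\tau$ examples of each user. If user $j$ appears $n_j$ times, then $n_{j\tau}=\min(n_j,\tau)$ of those examples survive, and $\mathcal S_\tau$ has size $n_\tau=\sum_jn_{j\tau}$. Write $\mathcal L_{\mathcal S_\tau}(h)$ for the average loss on $\mathcal S_\tau$. The bias of the cap is

$$B(h)=\sum_j\Big(\frac{n_{j\tau}}{n_\tau}-\frac{n_j}{n}\Big)\mathcal L_j(h).$$

Privacy enters the theorem only through the following guarantee, which we state in the form in which Amin et al. apply it.

**Definition 2** ($F$-utility)**.** *An $\epsilon$-differentially private ERM algorithm has $F$-utility if the following holds for every $\beta\in(0,1)$ and every dataset of size $k$ with at most $\tau$ examples per user. With probability at least $1-\beta$, the empirical risk of the output exceeds the infimum over $H$ by at most $F(\tau/k,1/\epsilon,1/\beta)$.*

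> **Algorithm 1** (Amin et al., 2019). Form $\mathcal S_\tau$ from $\mathcal S$, pass it to the private ERM algorithm, and return the output $h_{\rm priv}$.

**Theorem 1** (Amin et al., 2019)**.** *Let $H$ have VC dimension $d$, and run Algorithm 1 with a private ERM algorithm that has $F$-utility. For all $n$, $\tau$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal L(h_{\rm priv})\le\inf_{h\in H}\mathcal L(h)+\underbrace{2\sup_{h\in H}|B(h)|}_{\text{bias}}+\underbrace{O\Bigg(\sqrt{\frac{d\log(n/\delta)}{n_\tau}}\Bigg)}_{\text{finite sample term}}+\underbrace{F\Big(\frac{\tau}{n_\tau},\frac1\epsilon,\frac3\delta\Big)}_{\text{privacy term}}.$$

We prove the theorem with the explicit finite sample term

$$\sqrt{\frac{32\log(3nN/\delta)}{n_\tau}},\qquad\text{where }N=(4n+1)^d. \tag{2}$$

This is valid for all parameter values. It has the stated order, since $\log(3nN/\delta)\le6d\log(n/\delta)$ as soon as $d\ge1$ and $n/\delta\ge2$. The original statement also assumes that the loss is 1-Lipschitz, which we need only for real-valued hypotheses.

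## 5. Understanding the Finite Sample Term

Once the bias is removed, the remaining sampling error is

$$\Delta(h)=\mathcal L(h)+B(h)-\mathcal L_{\mathcal S_\tau}(h)\in[-2,2].$$

The substance of the theorem is that $\Delta$ is uniformly small. This section compares ways of showing that, and the proof does not depend on it.

Amin et al. split $\Delta$ into an error due to the examples and an error due to the users. The latter is $\mathcal L(h)-\frac1n\sum_i\mathcal L_{J_i}(h)$, their Eq. (9), which they bound by $\sqrt{\log(4/\delta)/(2n)}$ using Hoeffding's inequality. This is correct for a fixed $h$, but it is needed uniformly, and uniformly it can fail. Let $P$ be uniform on $2n$ users, each of whom always submits their own point with label $0$. Take the zero-one loss, and let $H$ contain all labelings of these points. For the hypothesis that predicts $1$ exactly on the unseen points, the error due to the users is at least $1/2$. Any valid uniform bound must therefore involve $d$.

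A conventional repair would first prove a VC inequality for independent, non-identically distributed examples, by symmetrization, Sauer's lemma and a sub-Gaussian estimate. It would then apply this inequality to $\mathcal S$, to $\mathcal S$ given the users, and to $\mathcal S_\tau$ given the users. The proof below is about as long as the proof of that inequality alone. It needs no sub-Gaussian estimate, and it bounds $\Delta$ directly.

## 6. Proofs

Let $c_i=1$ if example $i$ is kept and $c_i=0$ otherwise. These indicators are functions of the users $J_1,\dots,J_n$. For constants $\rho\in[0,1]$ and $|\lambda|\le\frac12$, define

$$\xi_i(h)=c_i\big(\mathcal L_{J_i}(h)-L(h,z_i)\big)+\rho\big(\mathcal L(h)-\mathcal L_{J_i}(h)\big),\qquad W(h)=\prod_{i=1}^n\big(1+\lambda\xi_i(h)\big).$$

For $u,v,w\in[0,1]$ and $c\in\{0,1\}$ we have

$$|c(v-u)+\rho(w-v)|\le\max(c,\rho)\le1, \tag{3}$$

because for $c=1$ the expression is the difference of $(1-\rho)v+\rho w$ and $u$, both in $[0,1]$. In particular, $|\lambda\xi_i(h)|\le\frac12$ and $W(h)>0$.

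**Lemma 1.** $\ \mathbb E\sup_{h\in H}W(h)\le N$.

*Proof.* Independently for each $i\le n$ and $a\in\{-1,1\}$, draw a user $J_i^a\sim P$ and two independent examples $z_i^{a,-1},z_i^{a,1}$ from that user. Call this table $T$. Draw independent fair signs $s_i,r_i$, and set

$$J_i=J_i^{s_i},\qquad z_i=z_i^{s_i,r_i},\qquad z_i'=z_i^{s_i,-r_i},\qquad z_i''=z_i^{-s_i,-r_i}.$$

Then $\mathcal S=(J_i,z_i)_{i\le n}$ has the prescribed law. Given $\mathcal S$, the examples $z_i'\sim D^{J_i}$ and $z_i''\sim D$ are all independent. Hence $W(h)=\mathbb E[G(h)\mid\mathcal S]$, where

$$G(h)=\prod_{i=1}^n\Big(1+\lambda c_i\underbrace{\big(L(h,z_i')-L(h,z_i)\big)}_{U_i}+\lambda\rho\underbrace{\big(L(h,z_i'')-L(h,z_i')\big)}_{V_i}\Big).$$

It follows that $\mathbb E\sup_hW(h)\le\mathbb E\sup_hG(h)$.

Now fix $T$, so that only the signs are random. The indicators $c_i$ depend only on $s=(s_1,\dots,s_n)$. The differences $U_i$ and $V_i$ depend only on $(s_i,r_i)$, with $U_i$ odd in $r_i$ and $V_i$ odd in $s_i$. Averaging over $r$ and then over $s$ gives

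$$\mathbb E_s\,\mathbb E_r\,G(h)=\mathbb E_s\prod_{i=1}^n\big(1+\lambda\rho\,\mathbb E_{r_i}V_i\big)=1.$$

As a function of the signs, $G(h)$ is nonnegative by (3), and it is determined by the predictions of $h$ on the $4n$ examples in $T$. By Sauer's lemma there are at most $N$ such functions. Their maximum is at most their sum, which has mean at most $N$. Averaging over $T$ completes the proof. $\square$

*Proof of Theorem 1.* Put $t_m=\sqrt{8\log(3nN/\delta)/m}$. For $m\in\{1,\dots,n\}$ and $\sigma\in\{-1,1\}$, consider the event

$$n_\tau=m\quad\text{and}\quad\sigma\Delta(h)>t_m\ \text{ for some }h\in H.$$

It is empty if $t_m\ge2$. Otherwise take $\rho=m/n$ and $\lambda=\sigma t_m/4$. When $n_\tau=m$, the definition of $\xi_i$ and (3) give

$$\sum_i\xi_i(h)=m\Delta(h),\qquad\sum_i\xi_i(h)^2\le m+n\rho^2\le2m.$$

So by (1), any $h$ witnessing the event satisfies

$$\log W(h)\ge\lambda m\Delta(h)-2m\lambda^2>\frac{mt_m^2}{4}-\frac{mt_m^2}{8}=\log\frac{3nN}{\delta}.$$

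By Lemma 1 and Markov's inequality, the event has probability at most $\delta/(3n)$. There are $2n$ such events, so with probability at least $1-2\delta/3$,

$$\sup_{h\in H}|\Delta(h)|\le t_{n_\tau}. \tag{4}$$

Whatever the dataset, the utility guarantee with $\beta=\delta/3$ fails with probability at most $\delta/3$. Thus it holds together with (4) with probability at least $1-\delta$. In that case the identity $\mathcal L=\mathcal L_{\mathcal S_\tau}-B+\Delta$ gives, for every $h\in H$,

$$\mathcal L(h_{\rm priv})-\mathcal L(h)\le F\Big(\frac\tau{n_\tau},\frac1\epsilon,\frac3\delta\Big)+2\sup_{g\in H}|B(g)|+2t_{n_\tau}.$$

The last term equals (2), and the theorem follows on taking the supremum over $h$. $\square$

## 7. Conclusion

The bias-variance bound for capped private ERM follows from one fair product and a count of labelings. The dependence created by the cap never has to be analyzed, because each $c_i$ multiplies a term that averages to zero once the users are fixed. For the same reason, (4) holds for any rule that selects a nonempty subsample by looking only at user identities, with $n_{j\tau}$ read as the number of examples kept from user $j$. This includes caps that vary from user to user and caps chosen from the observed counts. The privacy of such a rule would have to be established separately.

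## A. Elementary bounds

Both proofs below are standard.

*Sauer's lemma.* Let $A\subseteq\{0,1\}^k$ shatter no set of $d+1$ coordinates. If $k=0$ or $d=0$, then $|A|\le1$. Otherwise let $A_b=\{v:(v,b)\in A\}$ for $b\in\{0,1\}$. The union $A_0\cup A_1$ shatters no $d+1$ coordinates. The intersection $A_0\cap A_1$ shatters no $d$ coordinates, since $A$ would shatter them together with the last one. By induction on $k$,

$$|A|=|A_0\cup A_1|+|A_0\cap A_1|\le k^d+k^{d-1}\le(k+1)^d.\qquad\square$$

*Inequality (1).* The function $\log(1+u)-u+u^2$ vanishes at $0$. Its derivative is $u(1+2u)/(1+u)$, which has the sign of $u$ when $u>-\frac12$. $\square$

## B. Other conventions for losses and hypotheses

The final step of the proof of Theorem 1 uses only (4) and the utility guarantee, so it suffices to extend (4).

**Signed losses.** If we assume only $\|L\|_\infty\le1$, apply (4) to the loss $(1+L)/2$. This replaces $\Delta$ by $\Delta/2$. The finite sample term therefore doubles, and the other terms are unchanged.

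**Real-valued hypotheses.** Suppose that hypotheses take values in $[-1,1]$ and that $\ell(\cdot,y)$ is 1-Lipschitz. Here $d$ is the VC dimension of the subgraph indicators $(x,\theta)\mapsto\mathbb 1[h(x)\ge\theta]$, also called the pseudo-dimension.

Round each $h$ to $\tilde h=\lfloor nh\rfloor/n$. The value $\tilde h(x)$ is determined by the $2n$ bits $\mathbb 1[h(x)\ge k/n]$ with $-n<k\le n$. By Sauer's lemma, the rounded class has at most $(8n^2+1)^d$ prediction vectors on $4n$ points. Section 6 uses nothing about the class beyond this count, so (4) holds for the rounded class with $N=(8n^2+1)^d$.

Finally, $\Delta$ is a signed sum of four averages of the loss, and rounding moves each by at most $1/n$. Hence (4) holds for $H$ with an additional $4/n$. The finite sample term becomes (2), with the new $N$, plus $8/n$. Since $n_\tau\le n$, this is again $O\big(\sqrt{d\log(n/\delta)/n_\tau}\big)$. $\square$
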